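# On the limits of uniform asymptotic normality for high breakdown location functionals

Claude

*Autonomous unpublished manuscript*

## 1 Contents

Section 2 asks how far the local uniformity of Davies [4] can be extended and states the answer. Section 3 contains the notation and a Berry–Esseen bound. Necessary conditions for uniform asymptotic normality are proved in Section 4. They are shown to be sufficient in Section 5 for monotone functionals and in Section 6 for general ones. Section 7 gives examples.

## 2 Introduction

Davies [4] constructs high breakdown location functionals which are locally uniformly linearizable. His aim is to justify normal and bootstrap intervals without a central model. His normal approximation is uniform over a Kuiper ball about each distribution $P$, but the radius and the constant depend on $P$ in an unspecified way. Can a better choice of functional remove the word "locally"? If not, how large must the sample be?

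Bahadur and Savage [1] rule out uniform inference for the mean, but their argument rests on its discontinuity. Stigler [9] showed that a gap in the distribution can destroy the asymptotic normality of the trimmed mean. Smooth weights repair this at each fixed distribution (Stigler [10], Boos [3], Helmers [6]). Salibian-Barrera and Zamar [8] obtain uniformity for M-estimates over contamination neighbourhoods of a model. Dudley, Sidenko and Wang [5], Proposition 22, obtain it for $t$-functionals over classes on which the functional stays in a compact set. These results concern particular functionals and fixed classes. To our knowledge the best possible range of uniformity has not been considered.

By a location functional we mean an affinely equivariant real-valued functional defined at least for all compactly supported distributions. It is *monotone* if it respects stochastic order, as required by Bickel and Lehmann [2]. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$, and put
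$$e_n(T,P)=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_u\big|\mathbf P(T(P_n)\le\mu+u\sigma)-\Phi(u)\big| .$$
We call $T$ *uniformly asymptotically normal* over classes $\mathcal P_n$ if $\sup_{P\in\mathcal P_n}e_n(T,P)\to0$. Let $\mathcal D(R)$ consist of the distributions on $[0,R]$ with a density bounded by one. Thus $R$ is the ratio of the range of the data to their finest scale.

**Theorem 2.1** *Let $0<\epsilon<1/2$ and $R_n\ge2$.*

*(a) There is a location functional with breakdown point at least $\epsilon$ which is uniformly asymptotically normal over $\mathcal D(R_n)$ if and only if*
$$\log R_n=o(\sqrt n).\tag{1}$$
*One functional, depending only on $\epsilon$, serves for all such sequences. No functional with breakdown point $1/2$ serves for all of them.*

*(b) Let $R_n$ be non-decreasing. There is a monotone location functional with breakdown point at least $\epsilon$ which is uniformly asymptotically normal over $\mathcal D(R_n)$ if and only if*
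$$\sum_n n^{-3/2}\log R_n<\infty.\tag{2}$$

The critical sample size is therefore $(\log R)^2$, whereas the mean requires at least order $R^2$. Monotonicity has a small but unavoidable cost: $\log R_n=\sqrt n/\log n$ satisfies (1) but not (2).

Theorem 2.1 follows from Theorems 4.2, 4.4 and 6.1 and Corollary 5.1. The functionals we construct are weighted means, and they are locally uniformly linearizable wherever the atoms are sufficiently small. The necessity of (1) holds without any breakdown assumption, provided the estimator is stochastically bounded at the uniform distribution. For data on a grid and functionals with a positive breakdown point, no studentization avoids it (Theorem 4.3).

## 3 Uniform normality

### 3.1 Notation and definition

We write $d(P,Q)=\sup_I|P(I)-Q(I)|$ for the Kuiper metric, the supremum being over intervals, and $B(P,\delta)$ for its open balls. The distribution functions of $P$ and $Q$ are $F$ and $G$, and
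$$\|F-G\|_\infty\le d(P,Q)\le2\|F-G\|_\infty .$$
The breakdown point of $T$ at $P$ is the supremum of the $\delta$ for which $T$ is bounded on $B(P,\delta)$. If no $P$ is mentioned, a bound on it is meant to hold at every $P$. As in [4], $W(\eta)$ is the set of distributions whose largest atom is less than $\eta$.

Fix $0<a<\epsilon<b<1/2$. With $r_\alpha(P)=F^{-1}(1-\alpha)-F^{-1}(\alpha)$ we define the *dynamic range*
$$R(P)=r_a(P)/r_b(P),$$
which is taken to be infinite if $r_b(P)=0$. It is finite on $W(1-2b)$. On $\mathcal D(R)$ it is at most $R/(1-2b)$. For distributions in $W(1-2b)$ supported by $\{1,\dots,R\}$ it is at most $R$.

We say that $T$ has the *influence density* $w_Q\in L^1(\mathbb R)$ on a ball if, along each segment $Q_t=(1-t)Q_0+tQ_1$ in the ball,
$$\frac{d}{dt}T(Q_t)=\int w_{Q_t}(x)\,(G_0(x)-G_1(x))\,dx .$$
The influence function and the asymptotic variance are then
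$$I(y,Q)=\int w_Q(x)\,(G(x)-1\{y\le x\})\,dx,\qquad \sigma(T,Q)^2=\int I(y,Q)^2\,dQ(y).$$

For $\Lambda\ge1$ we call $T$ *$\Lambda$-regular at $P$* if it has an influence density on $B(P,1/\Lambda)$ and the following hold with $\sigma=\sigma(T,P)$.

**U1** $\sigma>0$ and $\|w_P\|_1\le\Lambda\sigma$.

**U2** $\|w_Q-w_{Q'}\|_1\le\Lambda\sigma\,d(Q,Q')$ for all $Q,Q'\in B(P,1/\Lambda)$.

Integrating along a segment gives, for $Q$ and $Q'$ in this ball,
$$\Big|T(Q')-T(Q)-\int I(y,Q)\,dQ'(y)\Big|\le\Lambda\sigma\,d(Q,Q')^2.\tag{3}$$
Moreover $I(\cdot,P)$ has variation $\|w_P\|_1$, and
$$\|I(\cdot,Q)-I(\cdot,P)\|_\infty\le2\Lambda\sigma\,d(Q,P).$$
Regularity at $P$ thus implies the conditions L1 and L2 of [4] at $P$, with a quadratic remainder.

**Lemma 3.1** *Let $V$ and $U$ be intervals in $(0,1)$ of length at least $h$, with $V$ to the left of $U$. If*
$$\int 1\{v\le F(x)<u\}\,w_P(x)\,dx\ge c$$
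*for all $v\in V$ and $u\in U$, then $\sigma(T,P)\ge hc$.*

PROOF: The integral equals $I(F^{-1}(u),P)-I(F^{-1}(v),P)$. The variance is the integral of the square of this difference over $0<v<u<1$. □

### 3.2 The asymptotics of regular functionals

**Theorem 3.1** *Let $T$ be $\Lambda$-regular at $P$ and put $\kappa=\Lambda/\sqrt n$. For both $s_n=\sigma(T,P)$ and $s_n=\sigma(T,P_n)$,*
$$\sup_u\big|\mathbf P\big(\sqrt n\,(T(P_n)-T(P))\le us_n\big)-\Phi(u)\big|\le C\kappa\log(e+1/\kappa),\tag{4}$$
*where $C$ is an absolute constant. Where $\sigma(T,P_n)$ does not exist it may be defined arbitrarily.*

PROOF: We may assume that $\kappa$ is small. Put $\ell=\log(1/\kappa)$, $\sigma=\sigma(T,P)$ and $I=I(\cdot,P)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $d(P_n,P)\le2\sqrt{\ell/n}<1/\Lambda$ outside an event of probability $O(\kappa^2)$. By (3), the quantities $\sqrt n(T(P_n)-T(P))/\sigma$ and $\sqrt n\int I\,dP_n/\sigma$ then differ by at most $4\kappa\ell$. As $|I|\le\Lambda\sigma$, the Berry–Esseen theorem puts the law of the latter within $O(\kappa)$ of $\Phi$. This proves the first case.

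For the second case let $\hat\sigma$ be the standard deviation of $I$ under $P_n$. By U2 the oscillation of $I(\cdot,P_n)-I$ is at most $2\kappa\sqrt\ell\,\sigma$, so
$$|\sigma(T,P_n)-\hat\sigma|\le2\kappa\sqrt\ell\,\sigma .$$
The function $I^2/\sigma^2$ has mean one, and both its supremum and its variance are at most $\Lambda^2$. Outside an event of probability $O(\kappa)$, Bernstein's inequality gives $\int I^2dP_n/\sigma^2=1+O(\kappa\ell)$, and Chebyshev's gives $(\int I\,dP_n)^2\le\kappa\sigma^2$. Hence $\sigma(T,P_n)/\sigma=1+O(\kappa\ell)$.

It remains to note that $\sup_u|\Phi(u(1+x)+y)-\Phi(u)|=O(|x|+|y|)$ for $|x|\le1/2$. □

## 4 Limits to uniformity

### 4.1 Two clusters

For a distribution $H$ and a shift $R\ge1$ put
$$H_p=(1-p)H+pH(\cdot-R),\qquad\mathcal M(R)=\{H_p:0\le p\le1\}.$$
If $H$ is uniform on $[0,1]$, then $\mathcal M(R-1)\subset\mathcal D(R)$ for $R\ge2$.

We write $\mathbf P_p$ for the law of a sample of size $n$ from $H_p$, and $T_n$ for the value of $T$ at its empirical distribution. The sample can be generated from $n$ Bernoulli variables. Coupling and the Cauchy–Schwarz inequality therefore give, for every event $E$,
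$$|\mathbf P_p(E)-\mathbf P_{p'}(E)|\le n|p-p'|,\qquad \mathbf P_{p'}(E)^2\le\exp\Big(\frac{n(p'-p)^2}{p(1-p)}\Big)\mathbf P_p(E).\tag{5}$$

In Sections 4.1–4.3 only translation equivariance is used. We show first that no functional is uniformly normal over all distributions.

**Theorem 4.1** *For every translation equivariant $T$, every $H$ and every $n$,*
$$\sup_{R}\ \sup_{P\in\mathcal M(R)}e_n(T,P)\ge1/4 .$$

PROOF: Fix $0<\eta<1/4$, $c>1$ and an integer $N>4n/\eta^2$. Put $f(p,y)=\mathbf P_p(|T_n|\le y)$. Choose $y_0>0$ with $f(0,y_0)>1/2$ and let $y_j=c^jy_0$. By equivariance we can choose $R$ so large that $f(1,y_N)<1/2$.

The functions $f(\cdot,y_{j+1})-f(\cdot,y_j)$, $0\le j<N$, are non-negative and $2n$-Lipschitz, and their sum is at most one. Any of them which reaches $\eta$ has integral at least $\eta^2/(4n)$. So one of them is everywhere less than $\eta$. For this $j$ choose $p$ with $f(p,y_j)=1/2$.

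A normal law within $1/4-\eta$ of the law of $T_n$ gives mass at least $2\eta$ to $[-y_j,y_j]$. Its mean and standard deviation are then at most $C_\eta y_j$ in absolute value. It also gives mass at least $\eta$ to the complement of $[-cy_j,cy_j]$. This is impossible if $c$ is large enough in terms of $\eta$. □

### 4.2 The square root barrier

**Lemma 4.1** *Let $M\ge1$ and $\delta(M)=10^{-3}e^{-18M^2}$. Suppose that for each $p$ the distribution function of $T_n$ under $\mathbf P_p$ is within $\delta(M)$ of that of $N(\mu_p,\sigma_p^2)$. Then for every real $c$,*
$$|\mu_{p'}-c|+\sigma_{p'}\le z\,(|\mu_p-c|+\sigma_p),$$
*where $z=3$ if $|p'-p|\le1/(20n)$, and $z=7M$ if $n(p'-p)^2\le18M^2p(1-p)$.*

PROOF: The events $T_n\le\mu_{p'}-\sigma_{p'}$ and $T_n>\mu_{p'}+\sigma_{p'}$ each have $\mathbf P_{p'}$-probability above $1/10$. By (5) their $\mathbf P_p$-probabilities are at least $1/20$ in the first case and $10^{-2}e^{-18M^2}$ in the second. In both cases this exceeds
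$$e^{-z^2/2}+2\delta(M)\ge\mathbf P_p(|T_n-\mu_p|>z\sigma_p).$$
So both events meet $\{|T_n-\mu_p|\le z\sigma_p\}$. It follows that $|\mu_{p'}-\mu_p|+\sigma_{p'}\le z\sigma_p$, which gives the claim. □

**Theorem 4.2** *Let $T$ be translation equivariant.*

*(a) Suppose that $T_n$ is stochastically bounded under sampling from $H$, as is the case if $T$ has a positive breakdown point at $H$. If $T$ is uniformly asymptotically normal over $\mathcal M(R_n)$, then $\log R_n=o(\sqrt n)$.*

*(b) If $T$ has breakdown point $1/2$ at $H$, then there is a sequence satisfying (1) for which $T$ is not uniformly asymptotically normal over $\mathcal M(R_n)$.*

PROOF: (a) Fix an integer $M$. For large $n$ Lemma 4.1 applies. We may take $\mu_1=\mu_0+R_n$ and $\sigma_1=\sigma_0$, and stochastic boundedness gives $\sigma_0=O(1)$.

Pass from $p=0$ to $p=M^2/n$ in $20M^2$ steps of the first kind. Continue through the points $p_j=\min\{j^2M^2/n,1/2\}$. For $p_j<1/2$ we have
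$$n(p_{j+1}-p_j)^2\le9M^2p_j\le18M^2p_j(1-p_j).$$
These steps are therefore of the second kind, and at most $\sqrt n/M$ of them are needed to reach $1/2$. Hence
$$|\mu_{1/2}-\mu_0|\le3^{20M^2}(7M)^{\sqrt n/M}\sigma_0 .$$
Starting from $p=1$ gives the same bound for $|\mu_{1/2}-\mu_1|$. Thus $\limsup n^{-1/2}\log R_n\le\log(7M)/M$. As $M$ is arbitrary, (a) follows.

(b) Let $1/4\le\alpha<1/2$. There is a constant $C_\alpha$ such that, with probability tending to one uniformly in $R$, we have $|T_n|\le C_\alpha$ under $\mathbf P_\alpha$ and $|T_n-R|\le C_\alpha$ under $\mathbf P_{1-\alpha}$.

Suppose that $n$ is large and $e_n<\delta(1)$ throughout $\mathcal M(R)$. Then $|\mu_\alpha|+\sigma_\alpha\le C_\alpha$ and $|\mu_{1-\alpha}-R|\le C_\alpha$. Lemma 4.1, with $M=1$ and steps of length at most $n^{-1/2}$, gives
$$R\le C_\alpha\big(1+7^{(1-2\alpha)\sqrt n+1}\big).$$
Since $\alpha$ can be arbitrarily close to $1/2$, for each $c>0$ the supremum of $e_n$ over $\mathcal M(e^{c\sqrt n})$ is at least $\delta(1)$ for all large $n$. Now let $c=c_n$ tend to zero sufficiently slowly. □

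### 4.3 Studentization

The intervals of [4] use a scale estimated from the data. The next theorem allows this estimate to be arbitrary. Fix $\eta>0$, and for an integer $R$ let $\mathcal G(R)$ be the set of distributions in $W(\eta)$ supported by $\{1,\dots,R\}$.

**Theorem 4.3** *Let $T$ be translation equivariant, with a positive breakdown point at the uniform distribution $H$ on $\{1,\dots,m\}$ for some $m>1/\eta$. Suppose that there are statistics $s_n\ge0$ with*
$$\sup_{P\in\mathcal G(R_n)}\ \sup_u\big|\mathbf P(T(P_n)-T(P)\le us_n)-\Phi(u)\big|\to0 .$$
*Then $\log R_n=o(\sqrt n)$.*

PROOF: We may assume $R_n\ge2m$. Form $H_p$ with the shift $R_n-m$. Choose $\alpha<1/2$ so that $T$ is bounded on $B(H,2\alpha)$, and consider $p\in[\alpha,1-\alpha]$. Below, $C$ denotes constants which do not depend on $n$, $p$ or $M$.

Let $B_p(z)$ be the set of distributions on the $2m$ support points whose probability vectors are within Euclidean distance $z/\sqrt n$ of that of $H_p$. Put
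$$O_p(z)=\sup_{Q\in B_p(z)}|T(Q)-T(H_p)| .$$
Fix $M\ge3$. For large $n$ we have $B_p(M)\subset\mathcal G(R_n)$, and its members give mass at least $\alpha/(2m)$ to each support point.

Under $\mathbf P_p$ the empirical distribution lies in $B_p(2)$ with probability at least $3/4$, by Chebyshev's inequality. By assumption $|T_n-T(H_p)|\ge s_n/2$ with probability at least $0.6$ for large $n$. Hence
$$E=\{|T_n-T(H_p)|\le O_p(2),\ s_n\le2O_p(2)\}$$
has $\mathbf P_p$-probability at least $1/3$.

Let $Q\in B_p(M)$. The Cauchy–Schwarz inequality, used as in (5), shows that $E$ has probability at least $e^{-CM^2}$ under sampling from $Q$. For a sufficiently large constant $C'$ and large $n$, the event $|T_n-T(Q)|>C'Ms_n$ has smaller probability than this. So $E$ meets its complement, and we obtain
$$O_p(M)\le CM\,O_p(2).$$

If $|p'-p|\le(M-2)/\sqrt{2n}$, then $B_{p'}(2)\subset B_p(M)$. For $\rho_p=|T(H_p)|+O_p(2)$ this gives $\rho_{p'}\le CM\rho_p$. The choice of $\alpha$ gives $\rho_\alpha\le C$ and $\rho_{1-\alpha}\ge R_n-C$. Consequently
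$$\limsup n^{-1/2}\log R_n\le\sqrt2\,\log(CM)/(M-2),$$
and we let $M\to\infty$. □

### 4.4 Monotone functionals

**Lemma 4.2** *Let $T_n\ge0$, and suppose that $e_n\to0$ along some sequence of sample sizes and distributions. If $y_n>0$, then $\mathbf P(T_n\le y_n/2)$ and $\mathbf P(T_n>y_n)$ cannot both be bounded away from zero along this sequence.*

PROOF: Positivity forces $\mu_n/\sigma_n\to\infty$ for the approximating normal laws. Hence $T_n/\mu_n\to1$ in probability. □

**Theorem 4.4** *Let $T$ be a monotone location functional with a positive breakdown point at the uniform distribution on $[0,1]$. If $R_n\ge2$ is non-decreasing and $T$ is uniformly asymptotically normal over $\mathcal D(R_n)$, then (2) holds.*

PROOF: Put $f(p)=T((1-p)\delta_0+p\delta_1)$. This function increases from $0$ to $1$. If $Q$ gives mass $1-p$ to $[0,1]$ and mass $p$ to $[R-1,R]$, then monotonicity and equivariance give
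$$(R-1)f(p)\le T(Q)\le(R-1)f(p)+1.\tag{6}$$
Let $H$ be uniform on $[0,1]$ and form $H_p$ with the shift $R-1$. On letting $R\to\infty$ in (6), the breakdown assumption shows that, for some $\alpha>0$, $f=0$ on $[0,\alpha]$ and $f=1$ on $[1-\alpha,1]$. The numbers
$$p_k=\sup\{p:f(p)\le e^{-k}\},\qquad k\ge1,$$
are therefore non-increasing and lie in $[\alpha,1-\alpha]$.

We claim that, for all large $n$,
$$p_k-p_{k+1}\ge n^{-1/2}\qquad\text{whenever }1\le k\le\log R_n-3.\tag{7}$$
Suppose that this fails for infinitely many $n$, with $k=k(n)$. Take $R=R_n$ and sample from $H_{p_k}$. Let $\hat p$ be the proportion of the sample in the upper cluster. By the central limit theorem the events $\hat p>p_k$ and $\hat p<p_{k+1}$ have probabilities bounded away from zero. Put $y=(R_n-1)e^{-k}$, so that $y\ge19$. By (6) we have $T_n>y$ on the first event and $T_n\le y/e+1\le y/2$ on the second. This contradicts Lemma 4.2.

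Apply (7) with $n=4^j$, $j\ge j_0$, and put $k_j=\lfloor\log R_{4^j}\rfloor-3$. A sum of distinct powers of two is at most twice its largest term, so
$$1\ge\sum_{k\ge1}(p_k-p_{k+1})\ge\frac12\sum_{k\ge1}\ \sum_{j\ge j_0}2^{-j}1\{k\le k_j\}\ge\frac12\sum_{j\ge j_0}2^{-j}k_j .$$
Thus $\sum_j2^{-j}\log R_{4^j}<\infty$. For non-decreasing $R_n$ this is equivalent to (2). □

## 5 A first construction: flat weights

Let $K$ be a distribution function on $[0,1]$ whose density $k$ is continuous, symmetric about $1/2$ and zero outside $(\epsilon,1-\epsilon)$. The smoothly trimmed mean
$$T_K(Q)=\int_0^1G^{-1}(u)\,dK(u)=\int\big(1\{x\ge0\}-K(G(x))\big)\,dx$$
is a monotone location functional. It lies between $G^{-1}(\epsilon)$ and $G^{-1}(1-\epsilon)$, so its breakdown point is at least $\epsilon$. Its influence density is $w_Q=k(G)$. Up to the treatment of atoms, the coarsening location functional of [4] is of this form.

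What matters here is the rate at which $k$ vanishes. Let $\omega:[0,\infty)\to(0,\infty)$ satisfy the following conditions.

**F1** $\omega$ is non-decreasing and $\omega(z)=O(e^{z/2})$.

**F2** $\int_0^\infty dz/\omega(z)<\infty$.

Condition F2 is Osgood's condition for a solution of $g'=g\,\omega(\log(1/g))$ to be able to start from zero. Put
$$J(z)=\int_z^\infty \frac{dy}{\omega(y)},\qquad g(t)=\exp(-J^{-1}(t))\quad(0<t\le J(0)),\qquad g(0)=0 .$$
For $u\le1/2$ define
$$k(u)=c\,g\Big(J(0)\min\Big\{1,\frac{(u-\epsilon)_+}{b-\epsilon}\Big\}\Big).\tag{8}$$
Extend $k$ symmetrically and choose $c$ to make it a density.

**Theorem 5.1** *Under F1 and F2 the functional $T_K$ defined by (8) is $C\omega(2\log R(P))$-regular at every $P$ with $R(P)<\infty$. The constant $C$ depends only on $a,\epsilon,b$ and $\omega$.*

PROOF: Write $R=R(P)$. Almost everywhere $g'(t)=\omega(z)e^{-z}$, where $z=J^{-1}(t)$. This is at most $\omega(2\log R)g(t)$ if $z\le2\log R$. Otherwise it is at most $C/R$ by F1. So $k$ is Lipschitz, and
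$$|k'|\le\Lambda_0\,(k+1/R),\qquad\Lambda_0=C\omega(2\log R).$$
In particular $k+1/R$ changes by at most the factor $e$ over a distance $1/\Lambda_0$.

Let $Q$ and $Q'$ be within $\min\{1/\Lambda_0,\epsilon-a\}$ of $P$, with distribution functions $G$ and $G'$. Then
$$|k(G)-k(G')|\le e\Lambda_0\,d(Q,Q')\,(k(F)+1/R)\,1\{a\le F<1-a\}.$$
Put $A=\int k(F)\,dx$. Since $k=c$ on $[b,1-b]$, we have $A\ge c\,r_b(P)=c\,r_a(P)/R>0$. Integration now gives
$$\|w_Q-w_{Q'}\|_1\le C\Lambda_0A\,d(Q,Q').$$
Finally $\|w_P\|_1=A$, and Lemma 3.1 with $V=(0,\epsilon)$ and $U=(1-\epsilon,1)$ gives $\sigma(T_K,P)\ge\epsilon A$. This proves U1 and U2. □

**Corollary 5.1** *If $R_n\ge2$ is non-decreasing and satisfies (2), then $\omega$ can be chosen so that, for $T_K$, the left hand side of (4) tends to zero uniformly over $\{P:R(P)\le R_n\}$.*

PROOF: Put $\ell_j=2\log R_{4^{j+1}}$, so that $\sum2^{-j}\ell_j<\infty$. Choose positive $\gamma_j\to\infty$ with $\sum\gamma_j2^{-j}\ell_j<\infty$, and define
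$$\frac1{\omega(z)}=e^{-z/2}+\sum_{j\ge0}\gamma_j2^{-j}1\{z\le\ell_j\}.$$
Then F1 and F2 hold. For $4^j\le n<4^{j+1}$ we have $\omega(2\log R_n)\le\sqrt n/\gamma_j$. Apply Theorems 5.1 and 3.1. □

Multiplying $R_n$ by a constant does not affect (2), so the corollary also covers $\mathcal D(R_n)$.

## 6 A second construction: adjusting the weights

To reach (1) we let the decay of the weights depend on the dynamic range. Choosing the trimming by a measure of tail weight is an idea of Hogg [7]. Here the measure is logarithmic and smooth. It is also read off from quantiles which are separated from those whose weights it alters. This separation prevents the two contributions to the influence function from cancelling.

Fix levels
$$a=\alpha_0<\alpha_1<\alpha_2<\alpha_3=\epsilon<\alpha_4<\alpha_5<\alpha_6<\alpha_7<\alpha_8=b,$$
and let $2h$ be their smallest spacing. In this section $C$ denotes constants depending only on these levels and on the fixed smooth functions introduced below.

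### 6.1 A smooth measure of the dynamic range

Let $\phi_1$ and $\phi_2$ be smooth non-increasing functions on $[0,1]$. The function $\phi_1$ falls from $1$ to $0$ on $[\alpha_1,\alpha_2]$, and $\phi_2$ does so on $[\alpha_6,\alpha_7]$. Put
$$\Gamma(v,u)=\big(\phi_2(v)\phi_2(1-u)-\phi_1(v)\phi_1(1-u)\big)^2 .$$
With $dm=(y-x)^{-2}dx\,dy$ on $\{x<y\}$, define
$$\lambda(Q)=1+\int\Gamma(G(x),G(y))\,dm(x,y).$$
The invariance of $m$ and the identity $\Gamma(v,u)=\Gamma(1-u,1-v)$ show that $\lambda$ is affinely invariant.

**Lemma 6.1** *Let $R(P)<\infty$ and $L=1+\log R(P)$. On $B(P,h)$ the functional $\lambda$ has an influence density $g_Q$, and*

*(a) $1+\log\big(r_{\alpha_2}(Q)/r_{\alpha_6}(Q)\big)\le\lambda(Q)\le L$;*

*(b) $\|g_Q\|_1\le C\sqrt{L\lambda(Q)}$ and $\|g_Q-g_{Q'}\|_1\le CL\,d(Q,Q')$;*

*(c) $g_Q(x)=0$ whenever $\min\{G(x),1-G(x)\}\in[\alpha_2,\alpha_6]$.*

PROOF: For $\alpha<\beta<1/2$ put
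$$E_Q(\alpha,\beta)=\{G(x)<\beta,\ G(y)\ge1-\beta\}\setminus\{G(x)<\alpha,\ G(y)\ge1-\alpha\}.$$
Direct integration gives $m(E_Q(\alpha,\beta))=\log(r_\alpha(Q)/r_\beta(Q))$.

The integrand of $\lambda(Q)$ lies in $[0,1]$ and equals one on $E_Q(\alpha_2,\alpha_6)$. For $Q\in B(P,h)$, the function $\Gamma$ and its derivatives, evaluated at $(G(x),G(y))$, vanish outside $E_P(a,b)$. This set has measure $L-1$, which proves (a).

We may therefore differentiate under the integral sign. This gives
$$g_Q(x)=-\int_x^\infty\frac{\partial_1\Gamma(G(x),G(y))}{(y-x)^2}\,dy-\int_{-\infty}^x\frac{\partial_2\Gamma(G(y),G(x))}{(x-y)^2}\,dy .$$
Since $|\nabla\Gamma|\le C\sqrt\Gamma$, the Cauchy–Schwarz inequality on $E_P(a,b)$ gives the first bound in (b). The second follows because $\nabla\Gamma$ is Lipschitz. Part (c) follows from the supports of $\phi_1'$ and $\phi_2'$. □

### 6.2 The location functional

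Fix $K$ as at the beginning of Section 5, with $k$ smooth and positive on $(\epsilon,1-\epsilon)$. Put
$$\theta(u)=2\Big(\frac{(\alpha_5-u)_+}{\alpha_5-\alpha_4}\Big)^3 .$$
For $\lambda\ge1$ define
$$K_\lambda(u)=K(u)e^{-\lambda\theta(u)}\quad(u\le1/2),\qquad K_\lambda(u)=1-K_\lambda(1-u)\quad(u\ge1/2).$$
This is a symmetric distribution function concentrated on $[\epsilon,1-\epsilon]$. Its density for $u\le1/2$ is
$$k_\lambda=(k+\lambda|\theta'|K)e^{-\lambda\theta}.$$
The functional is
$$T^*(Q)=\int_0^1G^{-1}(u)\,dK_{\lambda(Q)}(u),$$
where $\lambda(Q)$ is replaced by $1$ if it is infinite. It is a location functional defined at every distribution. It lies between the $\epsilon$- and $(1-\epsilon)$-quantiles, so its breakdown point is at least $\epsilon$.

**Theorem 6.1** *The functional $T^*$ is $C(1+\log R(P))$-regular at every $P$ with $R(P)<\infty$. In particular it is locally uniformly linearizable on $W(1-2b)$, and for both choices of $s_n$ in Theorem 3.1,*
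$$\sup_u\big|\mathbf P\big(\sqrt n(T^*(P_n)-T^*(P))\le us_n\big)-\Phi(u)\big|\le C\kappa\log(e+1/\kappa),\qquad\kappa=\frac{1+\log R(P)}{\sqrt n}.$$

PROOF: Put $L=1+\log R(P)$. Let $\chi:[0,1]\to[0,1]$ be smooth and symmetric about $1/2$, equal to $1$ on $[0,\alpha_5]$ and to $0$ on $[\alpha_5+h,1/2]$.

*The weights.* For $1\le\lambda\le L$ we claim that
$$|\partial_\lambda K_\lambda|+|\partial_\lambda^2K_\lambda|\le\frac{C\chi k_\lambda}{\lambda},\qquad|\partial_\lambda k_\lambda|\le C\chi k_\lambda,\tag{9}$$
$$|\partial_uk_\lambda|\le C(1+L\chi)k_\lambda+Ce^{-\lambda}1\{\epsilon<u<1-\epsilon\}.\tag{10}$$
It suffices to consider $\epsilon<u\le1/2$.

On $[\alpha_5,1/2]$ we have $K_\lambda=K$, and $k$ is bounded away from zero. Both claims hold there.

On $(\epsilon,\alpha_5)$ we have $\theta\le|\theta'|$, $\theta\le C$ and $|\theta'|Ke^{-\lambda\theta}\le k_\lambda/\lambda$. These give (9). On the same interval
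$$|\partial_uk_\lambda|\le C\lambda k_\lambda+C\lambda e^{-\lambda\theta}.$$
For $u\ge\alpha_4$ we have $e^{-\lambda\theta}\le Ck_\lambda$. For $u\le\alpha_4$ we have $\lambda e^{-\lambda\theta}\le\lambda e^{-2\lambda}\le e^{-\lambda}$. This proves (10).

*The influence density.* For $Q\in B(P,h)$ write $\lambda=\lambda(Q)$ and
$$A=\int k_\lambda(G)\,dx,\qquad N=\int\chi(G)k_\lambda(G)\,dx,\qquad Z=A+LN .$$
Since $k_\lambda=k$ is bounded below on $[\alpha_6,1-\alpha_6]$, Lemma 6.1(a) gives
$$e^{-\lambda}r_\epsilon(Q)\le r_{\alpha_6}(Q)\le CA.\tag{11}$$
All the integrands which follow vanish outside the bounded set $\{a\le F<1-a\}$. By the chain rule $T^*$ has the influence density
$$w_Q=k_\lambda(G)+\beta g_Q,\qquad\beta=-\int(\partial_\lambda K_\lambda)(G)\,dx .$$
By (9) we have $|\beta|\le CN/\lambda$. Lemma 6.1 then gives
$$\|\beta g_Q\|_1\le CLN,\qquad\|w_Q\|_1\le CZ.\tag{12}$$

*Variation along a segment.* Consider a segment in $B(P,h)$ whose endpoints are a distance $d$ apart. A dot denotes the derivative along it. By Lemma 6.1,
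$$|\dot\lambda|\le C\sqrt{L\lambda}\,d\le CLd .$$
From (9), (10) and (11),
$$\Big\|\frac d{dt}k_\lambda(G)\Big\|_1\le Cd\,(Z+e^{-\lambda}r_\epsilon)+CN|\dot\lambda|\le CZd.\tag{13}$$
Again by (9),
$$|\dot\beta|\le CNd+CN|\dot\lambda|/\lambda\le CNd\sqrt{L/\lambda}.$$
Together with Lemma 6.1(b) this gives
$$\Big\|\frac d{dt}(\beta g_Q)\Big\|_1\le CNd\sqrt{L/\lambda}\,\sqrt{L\lambda}+CNLd/\lambda\le CLNd .$$
Hence
$$\|\dot w\|_1\le CZd.\tag{14}$$

Since $Z=\int(1+L\chi(G))k_\lambda(G)\,dx$, it also follows from (13) that $|\dot Z|\le CLZd$. Gronwall's inequality shows that $Z(Q)\le CZ(P)$ on $B(P,h/L)$. On this ball (14) therefore gives
$$\|w_Q-w_{Q'}\|_1\le CZ(P)\,d(Q,Q').\tag{15}$$

*The variance.* Now let $Q=P$ and $\sigma=\sigma(T^*,P)$. We use Lemma 3.1 three times.

First take $V=(\alpha_2,\epsilon)$ and $U=(\alpha_5+h,\alpha_6)$. By Lemma 6.1(c) the term $\beta g_P$ vanishes on the range of integration. So $\sigma$ is at least $h$ times the contribution of $\{F\le1/2\}$ to $N$. The reflected intervals give the same for the other contribution, and hence
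$$\sigma\ge hN/2 .$$
Next take $V=(\alpha_2,\epsilon)$ and $U=(1-\epsilon,1-\alpha_2)$. By (12),
$$\sigma\ge h(A-CLN).$$
These two inequalities give $Z(P)\le CL\sigma$. As $A>0$, they also give $\sigma>0$.

Now (12) and (15) yield U1 and U2 with $\Lambda=CL$. The normal approximation follows from Theorem 3.1. □

### 6.3 Intervals

**Corollary 6.1** *Let $0<a'<a$ and $b<b'<1/2$, and suppose that (1) holds. Consider the normal interval based on $T^*$ and $\sigma(T^*,P_n)$, and the bootstrap interval for $T^*$ studentized by $\sigma(T^*,\cdot)$. Their coverage probabilities for $T^*(P)$ tend to the nominal level uniformly over $\{P:0<r_{a'}(P)\le R_nr_{b'}(P)\}$.*

PROOF: The first claim follows directly from Theorem 6.1. If $d(P_n,P)<\min\{a-a',b'-b\}$, then $R(P_n)\le R_n$. This event has probability tending to one uniformly in $P$. On it Theorem 6.1 applies with $P_n$ in place of $P$, so the bootstrap quantiles tend uniformly to the normal ones. □

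## 7 Examples

### 7.1 Three weighted means

In the first two examples $H$ is uniform on $[0,1]$ and the shift is $R_n-1$.

*The mean.* Suppose that $R_n/\sqrt n\to\infty$ and sample from $H_{1/n}$. Then $n(T_n-1/2)/(R_n-1)$ has a Poisson limit. So the mean is not uniformly asymptotically normal over $\mathcal D(R_n)$.

*Polynomial weights.* Take the coarsening location functional $T_L^c$ of [4] with $m$ points and $\rho(u)=(1-u^2)^3$. Sample from $H_p$ with $p=\frac12-\frac1{2(m+1)}$. If $\hat p\le p$, the upper cluster receives no weight and $T_n\le1$. If $\hat p\ge p+n^{-1/2}$, it receives weight at least $cn^{-2}$ for some $c>0$. By Lemma 4.2, uniform normality over $\mathcal D(R_n)$ fails as soon as $R_n/n^2\to\infty$.

*Doubly exponential weights.* The choice $\omega(z)=(e+z)\log^2(e+z)$ gives $g(t)=\exp(e-e^{1/t})$ in (8). By Theorems 5.1 and 3.1 this trimmed mean is uniformly asymptotically normal over $\mathcal D(R_n)$ whenever
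$$\log R_n\,(\log\log(R_n+e))^2=o(\sqrt n).$$
Changing only the edges of the weight function thus extends the range of uniformity from polynomial in $n$ to nearly $e^{\sqrt n}$.

### 7.2 Conclusions

The word "locally" cannot be removed from the normal approximation of [4]. For a suitable functional, however, the error depends on the distribution only through the logarithm of one ratio of interquantile ranges. Conditions (1) and (2) give the exact limits of what is possible.

We have determined when the error can tend to zero, but not its exact order. The constants deteriorate as $\epsilon$ approaches $1/2$, and the domain $W(1-2b)$ on which we prove linearizability shrinks. We do not know whether breakdown point $1/2$ can be attained for each individual sequence satisfying (1) by a functional chosen for that sequence.
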